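\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{indentfirst,enumerate,amsthm,amssymb,amsmath,mathrsfs,xcolor,hyperref}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\newcommand{\LP}{\mathcal{L}_P}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}[section]

\title{Stein's Method in a Single Chart:\\ Essential Self-adjointness, Spin Manifolds and the Cut Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein operators on a manifold are often evaluated in one coordinate chart that covers almost every point. We determine when the test functions supported in such a chart are enough for the weighted Laplacian Stein operator on a closed $n$-manifold $M$. For $n\geq3$, some chart characterizes the target distribution if and only if $M$ is orientable. For $n\geq7$, the operator is essentially self-adjoint on some chart if and only if $M$ is spin, and we give a necessary and sufficient condition in each lower dimension as well. For the normal chart at a point, the two properties hold exactly when every cut vector is conjugate with multiplicity at least one and at least three, respectively. The density has to be smooth only inside the chart and bounded above and below, so the anisotropic intrinsic normal laws are included. This generality comes from a capacity criterion for removable sets whose proof uses no gradient estimate.
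\end{abstract}

\section{Introduction}

Stein's method \cite{Stein} compares a distribution $Q$ with a target $P$ through the $Q$-expectations of functions that are known to have mean zero under $P$. On a Riemannian manifold, such functions are usually produced by the weighted Laplacian
$$\LP f=\Delta f-g(\nabla\phi,\nabla f),\qquad dP\propto e^{-\phi}dv .$$
The operator is intrinsic, but the target and the test functions are often given in coordinates. The intrinsic normal law of Pennec \cite{Pennec}, for example, is defined in the normal chart at its center. Its density is in general discontinuous on the cut locus, which is the set that this chart omits.

Every closed manifold has a chart of full measure, so nothing is lost for the purpose of integration. A second order operator, however, can detect a null set. In this paper we show that the possibility of choosing a chart whose complement goes undetected is governed by characteristic classes.

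\subsection{Context}

Qu and Vemuri \cite{QV} seek Stein classes whose image under $\LP$ is dense in the space $L^2_0(P)$ of centered square integrable functions. They obtain one by passing from an explicit initial class to the domain of its Friedrichs extension. The extended class is implicit, but their Theorem 3.3 shows that the initial class already suffices when $\LP$ is essentially self-adjoint on it. They verify this for complete manifolds and locally Lipschitz densities. For the intrinsic normal law, their Example 3.3 removes the cut locus and extends the class of functions supported in the normal chart. This raises the question of when the extension is needed, and whether a better chart would make it unnecessary.

Throughout, $(M,g)$ is a smooth, connected, closed Riemannian manifold of dimension $n\geq2$, with volume measure $v$. A \emph{chart} is a nonempty open set $U\subset M$ that is diffeomorphic to an open subset of $\R^n$. It need not be contractible. We write $Q(f)=\int f\,dQ$.

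\begin{definition}
Let $U\subset M$ be open and nonempty. The target $P$ is \emph{admissible} for $U$ if $\phi$ is bounded and measurable on $M$ and smooth on $U$. For such a target:
\begin{enumerate}
\item $U$ is \emph{characterizing} if $P$ is the only probability measure $Q\ll P$ such that $Q(\LP f)=0$ for all $f\in C_c^\infty(U)$.
\item $U$ is an \emph{$L^p$-core}, where $1<p<\infty$, if $(1-\LP)C_c^\infty(U)$ is dense in $L^p(P)$.
\end{enumerate}
An $L^2$-core is simply called a \emph{core}.
\end{definition}

Since $\LP$ is symmetric and nonpositive, $U$ is a core exactly when $\LP$ is densely defined and essentially self-adjoint on $C_c^\infty(U)$ \cite[Theorem X.26]{RS}. For general $p$, the property is known as $L^p$-uniqueness.

\subsection{Prior Works on Charts and Removable Sets}

The operator $\LP$ is used for Stein's method on manifolds in \cite{Barp,Le,Thompson,QV}. Xu and Matsuda \cite{XM} assume a coordinate system that covers the manifold almost everywhere, while the later work \cite{QV2} avoids coordinates by using a family of global vector fields.

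Essential self-adjointness of the Laplacian after the removal of a point or a submanifold was studied by Colin de Verdi\`ere \cite{CdV} and Masamune \cite{Masamune}. The critical codimension is four. The closest work to ours is that of Hinz, Masamune and Suzuki \cite{HMS}, who characterize the removable closed sets by $(2,p)$-capacities on manifolds and on metric measure spaces. They pass from potentials to test functions by a smooth truncation, which requires a gradient estimate for the heat semigroup. No such estimate is available for a weight that is merely bounded. The corresponding first order statement, that nonnegative harmonic functions on the complement of a polar set are constant, is classical \cite{Grigoryan}.

On the geometric side, Itoh and Tanaka \cite{IT} proved that the Hausdorff dimension of a cut locus is an integer. Berstein \cite{Berstein} studied the number of charts needed to cover a manifold entirely. We are not aware of earlier work on which manifolds have a chart that is a core.

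\subsection{Our work}

Our results are the following.
\begin{itemize}
\item {\bf A classification of the manifolds on which one chart suffices:} For $n\geq3$, a characterizing chart exists if and only if $M$ is orientable. For $n\geq7$, a core chart exists if and only if $M$ is spin. In dimension six one must add $H_3(M;\mathbb Z)=0$, and in dimension five the fundamental group enters. Theorem \ref{main} covers every dimension. In high dimensions $p=2$ is the last exponent for which spin suffices: for $2<p\leq4$, an $L^p$-core chart exists if and only if $M$ is string.

\item {\bf An exact criterion for the normal chart:} Let $m$ be the least multiplicity of conjugacy among the cut vectors at a point. The normal chart at that point is characterizing if and only if $m\geq1$, and is a core if and only if $m\geq3$ (Theorem \ref{normal}).

\item {\bf No regularity of the target across the omitted set:} An open set is an $L^p$-core if and only if its complement has zero $(2,p)$-capacity, for every admissible target (Theorem \ref{removable}). On closed manifolds this extends the criterion of \cite{HMS} to weights that may be discontinuous on the removed set. The proof replaces smooth truncation by an obstacle problem.
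\end{itemize}

Section \ref{background} collects the known results that we use. Section \ref{results} states the theorems and works out examples, and Section \ref{conclusion} concludes. The longer proofs are in the Appendix.

\section{Desiderata: Cut Loci, Capacities, Elliptic Estimates and Handle Decompositions}\label{background}

We write $\Lambda^s$ for $s$-dimensional Hausdorff measure, $\dim_H$ for Hausdorff dimension, and $p'=p/(p-1)$. Homology has integer coefficients unless others are shown. Inequalities between Sobolev functions hold almost everywhere.

\subsection{Cut Loci}

Fix $\mu\in M$. For a unit vector $\xi\in T_\mu M$, let $c(\xi)$ be the last time up to which $t\mapsto\Exp_\mu(t\xi)$ is minimizing. The function $c$ is continuous. The vectors $c(\xi)\xi$ are the \emph{cut vectors}, and their images form the cut locus $\mathscr C_\mu$. The \emph{normal chart} $\mathscr N_\mu=M\setminus\mathscr C_\mu$ is mapped diffeomorphically by $\Log_\mu$ onto a star-shaped open set. The \emph{multiplicity} of a cut vector $w$ is $\dim\ker d(\Exp_\mu)_w$. It is zero when $w$ is not conjugate.

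\subsection{Capacities}

For a compact $K\subset M$, we write $C_{\alpha,p}(K)=0$ if $K$ has zero Bessel $(\alpha,p)$-capacity in local coordinates. This does not depend on the coordinates, and a countable union of null sets is null. We call $K$ \emph{polar} if $C_{1,2}(K)=0$. Put
$$\kappa(x,y)=\int_{d(x,y)}^{2\operatorname{diam}M}r^{1-n}\,dr ,$$
which is locally comparable to the Bessel kernel of order two. The following facts are in \cite[Chapters 2, 5 and 9]{AH}.
\begin{enumerate}[(P1)]
\item If $\alpha p\leq n$ and $\Lambda^{n-\alpha p}$ is $\sigma$-finite on $K$, then $C_{\alpha,p}(K)=0$. If $C_{\alpha,p}(K)=0$, then $K$ is empty or $\dim_HK\leq n-\alpha p$.
\item If $C_{2,p}(K)=0$, there is $0\leq\rho\in L^p(M)$ with $\int\kappa(x,y)\rho(y)\,dv(y)=\infty$ for all $x\in K$. Otherwise $K$ carries a probability measure $\nu$ with $\int\kappa(x,\cdot)\,d\nu(x)\in L^{p'}(M)$.
\item If $K$ is polar, then $C_c^\infty(M\setminus K)$ is dense in $H^1(M)$. For any $K$, a smooth function in the closure $H_0^1(M\setminus K)$ vanishes on $K$ outside a set of zero $(1,2)$-capacity.
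\end{enumerate}
We also need a consequence of (P1).
\begin{enumerate}[(P4)]
\item[(P4)] If $\alpha p\leq n$ and $C_{\alpha,p}(K)>0$, then $K$ contains two disjoint compact sets of positive capacity.
\end{enumerate}
Indeed, the points of $K$ that have a null neighborhood in $K$ form a null set. Single points are null, so at least two other points remain, and we take small closed neighborhoods of them.

\subsection{Elliptic Estimates for Bounded Weights}

For bounded $\phi$, the form $\E(f,h)=P(g(\nabla f,\nabla h))$ on $H^1(M)$ is uniformly elliptic with measurable coefficients. Its generator $A$ is self-adjoint on $L^2(P)$ and agrees with $\LP$ on $C_c^\infty(U)$ when $P$ is admissible for $U$. By the Poincar\'e inequality, $A$ has kernel $\R$ and a bounded inverse on $L_0^2(P)$. We use two consequences of the De Giorgi--Nash--Moser theory. The constants $r_0,c,C>0$ depend only on $(M,g)$ and $\sup|\phi|$.
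\begin{enumerate}[(E1)]
\item Let $B=B(x,r)$ with $r\leq r_0$, and let $T\in H_0^1(B)$ solve $\E(T,\zeta)=P(\zeta)$ for all $\zeta\in H_0^1(B)$. Then $0\leq T\leq Cr^2$ on $B$, and $T\geq cr^2$ on $B(x,r/4)$.
\item The semigroup $e^{tA}$ has a continuous Markov kernel $h_t(x,y)$ with respect to $P$, and $h_t(x,y)\leq C(1+t^{-n/2})\exp(-d(x,y)^2/Ct)$.
\end{enumerate}
The upper bound in (E1) is \cite[Theorem 8.16]{GT} after scaling. For the lower bound, $T$ dominates the solution on $B(x,r/2)$, whose integral is $\sup_\zeta P(\zeta)^2/\E(\zeta,\zeta)\geq cr^{n+2}$. The weak Harnack inequality \cite[Theorem 8.18]{GT} then applies. For (E2), see \cite{SC}.

By (E2), the kernel $G=\int_0^\infty e^{-t}h_t\,dt$ of $(1-A)^{-1}$ satisfies $G\leq C\kappa$ and maps bounded functions to continuous ones. Also, $e^{tA}\zeta\to\zeta$ uniformly as $t\to0$ for continuous $\zeta$.

\subsection{Handle Decompositions}\label{handles}

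Fix a Morse function $\beta$ on $M$ with one local minimum and one local maximum, whose value at each critical point is the index of that point \cite{Milnor}. For $0\leq j\leq n-1$, put $X_j=\{\beta\leq j+\frac12\}$. The pair $(M,X_j)$ is $j$-connected, and $X_j$ has the homotopy type of a $j$-dimensional complex.

Let $Z_j$ be the set of points whose upward gradient orbit stays in $X_j$. Let $Z^j$ be the set of points whose downward orbit never enters the interior $X_j^\circ$. Both are compact. They are finite unions of stable and unstable manifolds, of dimensions at most $j$ and $n-j-1$ respectively. The downward flow carries $X_j$ into any given neighborhood of $Z_j$. The flow also identifies $M\setminus Z^j$ with $X_j\cup(\partial X_j\times[0,\infty))$, which is diffeomorphic to $X_j^\circ$.

The manifold $M$ is \emph{spin} if its Stiefel--Whitney classes $w_1$ and $w_2$ vanish. It is \emph{string} if moreover $\frac12p_1(M)=0$ in $H^4(M)$. For $n\geq2j+1$, obstruction theory shows that $TM$ is trivial over $X_j$ if and only if $M$ is
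\begin{equation}\label{obstruction}
\text{orientable }(j=1),\qquad\text{spin }(j=2,3),\qquad\text{string }(4\leq j\leq7).
\end{equation}
The ranges come from the vanishing of $\pi_2$, $\pi_4$, $\pi_5$ and $\pi_6$ of the stable orthogonal group. In any dimension, triviality over $X_2$ implies that $M$ is spin.

Finally, a connected, noncompact, parallelizable $n$-manifold immerses in $\R^n$ \cite{Hirsch}, and a smooth homotopy sphere of dimension five or six is diffeomorphic to the standard sphere \cite[\S9]{Milnor}.

\section{Main Results}\label{results}

We answer three questions in turn.

\medskip
\noindent\fcolorbox{black}{lightgray}{\parbox{0.97\textwidth}{
\begin{itemize}
\item Which open sets are characterizing, and which are cores?
\item Which manifolds have a chart with either property?
\item When is the normal chart such a chart?
\end{itemize}}}

\subsection{Removable Sets for Admissible Targets}

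In this subsection $U\subset M$ is open and nonempty, $K=M\setminus U$, and $P$ is admissible for $U$. We start with the classical parabolicity argument \cite{Grigoryan}, in the form that we need.

\begin{proposition}\label{polar}
$U$ is characterizing if and only if $K$ is polar. In that case $P$ is the only probability measure $Q$, absolutely continuous or not, with $Q(K)=0$ and $Q(\LP f)=0$ for all $f\in C_c^\infty(U)$.
\end{proposition}

\begin{proof}
Let $K$ be polar, so that $P(K)=0$, and let $Q$ be as in the statement. By elliptic regularity, $dQ=h\,dP$ with $h\geq0$ smooth and $\LP h=0$ on $U$. Testing this equation with $\chi^2/(1+h)$, where $\chi\in C_c^\infty(U)$, gives
$$P\big(\chi^2|\nabla\log(1+h)|^2\big)\leq4P(|\nabla\chi|^2).$$
By (P3) we may let $\chi\to1$ in $H^1(M)$, so $h$ is locally constant. The set $U$ is connected because $\dim_HK\leq n-2$. Hence $Q=P$.

If $K$ is not polar, take disjoint nonpolar compact sets $K_0,K_1\subset K$ by (P4), and a smooth $\zeta:M\to[0,1]$ equal to $i$ on $K_i$. Truncation does not increase $\E$, so $\E$ has a minimizer $h$ on $\zeta+H_0^1(U)$ with $0\leq h\leq1$. By (P3), $h$ is not constant. The measure $dQ\propto(1+h)\,dP$ differs from $P$, and $Q(\LP f)$ is a multiple of $\E(h,f)=0$ for all $f\in C_c^\infty(U)$.
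\end{proof}

\begin{remark}
The functions $\LP f$ are continuous on $M$. Suppose $U$ is characterizing and no weak limit point of a sequence $Q_i$ charges $K$, as happens when the densities $dQ_i/dP$ are uniformly integrable. Then $Q_i\to P$ weakly if and only if $Q_i(\LP f)\to0$ for all $f\in C_c^\infty(U)$.
\end{remark}

The second order problem is harder. The usual proofs use cutoff functions $\chi$ with $\LP\chi$ controlled in $L^p$, but we have assumed no bound on $\nabla\phi$ near $K$. We let an obstacle problem produce the cutoff. This controls $\LP\chi$ from one side only, which is enough because of Kato's inequality.

\begin{theorem}\label{removable}
Let $1<p<\infty$.
\begin{enumerate}
\item $U$ is an $L^p$-core if and only if $C_{2,p}(K)=0$.
\item If $n\geq4$, then $U$ is a core if and only if $\LP C_c^\infty(U)$ is dense in $L_0^2(P)$.
\end{enumerate}
\end{theorem}
\begin{proof} The proof is in Appendix \ref{prfremovable}. \end{proof}

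In particular, being characterizing and being an $L^p$-core depend neither on the admissible target nor on the metric. They are properties of the subset $U$ of the smooth manifold $M$.

\subsection{Existence of a Sufficient Chart}

The complement of a chart can be a wild set. The next proposition replaces it by a finite union of submanifolds without increasing its dimension.

\begin{proposition}\label{skeleton}
For $0\leq j\leq n-1$, the following are equivalent:
\begin{enumerate}[(a)]
\item some chart has a complement of Hausdorff dimension less than $n-j$;
\item $X_j$ embeds smoothly in $\R^n$;
\item some chart has a complement that is a finite union of submanifolds of dimension at most $n-j-1$.
\end{enumerate}
If $n\geq2j+1$, they hold if and only if $TM$ is trivial over $X_j$.
\end{proposition}
\begin{proof} The proof is in Appendix \ref{prfskeleton}. \end{proof}

\begin{theorem}\label{stable}
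\begin{enumerate}
\item If $n\geq3$, then $M$ has a characterizing chart if and only if $M$ is orientable. The only surface with such a chart is $S^2$.
\item Let $1<p<\infty$, $j=\lceil2p\rceil-1$ and $n\geq2j+1$. Then $M$ has an $L^p$-core chart if and only if $TM$ is trivial over $X_j$. For $p\leq2$ this means that $M$ is spin, and for $2<p\leq4$ that $M$ is string.
\end{enumerate}
\end{theorem}

\begin{proof}
By (P1), a polar complement satisfies (a) with $j=1$, and a complement as in (c) with $j=1$ is polar. So by Proposition \ref{polar}, a characterizing chart exists if and only if $X_1$ embeds in $\R^n$. For $n\geq3$, apply Proposition \ref{skeleton} and \eqref{obstruction}. For $n=2$, the set $X_1$ is $M$ minus a disc, which is planar only for the sphere.

For the second statement, note that $j<2p\leq j+1$. By (P1), a complement of zero $(2,p)$-capacity satisfies (a), and a complement as in (c) has zero $(2,p)$-capacity. Now use Theorem \ref{removable}, Proposition \ref{skeleton} and \eqref{obstruction}.
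\end{proof}

For $p=2$ we can also treat the dimensions below seven. One definition is needed for $n=5$.

\begin{definition}
A group $\pi$ is \emph{cancellable} if there are a finitely generated free group $F$, a finitely presented group $\Gamma$ with $H_2(\Gamma)=0$, and homomorphisms $\pi\leftarrow F\to\Gamma$, such that the pushout is the trivial group and $H_1(F)\to H_1(\pi)\oplus H_1(\Gamma)$ is an isomorphism.
\end{definition}

For instance, $\pi$ is cancellable if $H_1(\pi)=\mathbb Z^b$ and $\pi$ is normally generated by $b$ elements, since we can then take $\Gamma=1$.

\begin{theorem}\label{main}
There is a chart $U\subset M$ such that $\LP$ is essentially self-adjoint on $C_c^\infty(U)$, for one or equivalently for every admissible $P$, if and only if one of the following holds:
\begin{enumerate}[(C1)]
\item $n\geq7$ and $M$ is spin;
\item $n=6$, $M$ is spin and $H_3(M)=0$;
\item $n=5$, $M$ is orientable, $H_2(M)=0$ and $\pi_1(M)$ is cancellable;
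\item $n=4$ and the complement of a point in $M$ is a chart.
\end{enumerate}
\end{theorem}
\begin{proof} The proof is in Appendix \ref{prfmain}. \end{proof}

\begin{remark}
The only simply connected manifold in (C3) is $S^5$. Condition (C4) holds for $S^4$, and by the generalized Schoenflies theorem \cite{Brown} it forces $M$ to be homeomorphic to $S^4$. Taking $\phi=0$, Theorem \ref{main} is a statement about the Laplace--Beltrami operator.
\end{remark}

\subsection{The Normal Chart}

For a general compact set, the Hausdorff dimension does not decide removability in the critical codimensions two and four. For a cut locus it does, and the answer can be read from Jacobi fields.

\begin{theorem}\label{normal}
Let $m$ be the least multiplicity of a cut vector at $\mu$, and let $P$ be admissible for $\mathscr N_\mu$.
\begin{enumerate}
\item $\mathscr N_\mu$ is characterizing if and only if $m\geq1$.
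\item $\mathscr N_\mu$ is an $L^p$-core if and only if $m\geq2p-1$. In particular, it is a core if and only if $m\geq3$.
\end{enumerate}
Moreover, $M$ is $m$-connected.
\end{theorem}
\begin{proof} The proof is in Appendix \ref{prfnormal}. \end{proof}

Thus a normal chart can be characterizing only if $M$ is simply connected, and can be a core only if $M$ is $3$-connected. For arbitrary charts in high dimensions, these requirements weaken to orientable and spin.

\subsection{Applications}

\begin{example}[Intrinsic normal laws]
Let $dP\propto\exp(-q(\Log_\mu x))\,dv$, where $q$ is a positive definite quadratic form on $T_\mu M$. This is the target of \cite[Example 3.3]{QV}, and it is admissible for $\mathscr N_\mu$. For the standard metrics on $S^n$, $\mathbb{RP}^n$, $\mathbb{CP}^k$, $\mathbb{HP}^k$ and the Cayley plane, $m$ equals $n-1$, $0$, $1$, $3$ and $7$ respectively.

Hence for every $q$, the operator is essentially self-adjoint on the normal chart of $S^n$ with $n\geq4$, of $\mathbb{HP}^k$, and of the Cayley plane. On Kendall's planar shape spaces $\mathbb{CP}^k$ with $k\geq2$, the class $C_c^\infty(\mathscr N_\mu)$ characterizes $P$, although its image is not dense in $L^2_0(P)$. On a torus or on $SO(3)$ it fails to characterize $P$, whatever the metric.
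\end{example}

\begin{example}[Common sample spaces]
Theorems \ref{stable} and \ref{main} give the following table.
\begin{center}
\begin{tabular}{l|c|c}
$M$ & characterizing chart & core chart\\ \hline
$S^n$ & always & $n\geq4$\\
torus $T^n$ & $n\geq3$ & $n\geq7$\\
$SO(k)$, $k\geq3$ & always & $k\geq5$\\
$\mathbb{RP}^n$ & $n$ odd & $n\equiv3\pmod4$, $n\geq7$\\
$\mathbb{CP}^k$ & always & $k$ odd, $k\geq3$
\end{tabular}
\end{center}
No manifold in the last four rows is $3$-connected, so none of their core charts is a normal chart of any metric. An explicit instance of this phenomenon is $M=S^2\times S^4$. The open set $S^2\times\R^4$ is diffeomorphic to a tubular neighborhood of $S^2$ in $\R^6$, and its complement is a sphere of codimension four.
\end{example}

\begin{example}[Control variates]
The functions $\LP f$ serve as control variates for estimating $P(h)$ \cite{Barp}. Let $n\geq7$, and let $P$ have a smooth positive density. By Theorems \ref{removable} and \ref{main}, there is a chart $U$ with
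$$\inf_{f\in C_c^\infty(U)}\Var_P(h-\LP f)=0\qquad\text{for all }h\in L^2(P)$$
if and only if $M$ is spin. For planar shapes with $k+2\geq6$ landmarks, such a chart therefore exists exactly when the number of landmarks is odd.
\end{example}

\begin{example}[A homology sphere without a core chart]
The condition on $\pi_1$ in (C3) cannot be replaced by a homological one. The binary icosahedral group $\pi\subset SU(2)$ is the fundamental group of a smooth homology $5$-sphere \cite{Kervaire}. We show that it is not cancellable, by a degree argument in the spirit of \cite{GR}.

Suppose that $F$, of rank $r$, and $\Gamma$ are as in the definition. Then $H_1(F)\cong H_1(\Gamma)$, and the image of $F$ normally generates $\Gamma$. Consider the compact real algebraic set $R=\operatorname{Hom}(\Gamma,SU(2))$. The obstructions to deforming the trivial representation lie in $H^2(\Gamma;\R)\otimes\mathfrak{su}(2)=0$ \cite{GM}. So that representation is a nonsingular point of $R$, with tangent space $\operatorname{Hom}(\Gamma,\mathfrak{su}(2))$ of dimension $3r$. The irreducible component $R_0$ through it has a fundamental class modulo two \cite{BH}.

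The restriction map $R_0\to\operatorname{Hom}(F,SU(2))=SU(2)^r$ is a local diffeomorphism at the trivial representation. By normal generation, no other point has the same image. The map therefore has odd degree and is onto. Hence $F\to\pi\subset SU(2)$ factors through $\Gamma$. This gives a representation of the pushout that is faithful on $\pi$, which is a contradiction.
\end{example}

\section{Conclusion}\label{conclusion}

Whether the test functions supported in one chart suffice for Stein's method does not depend on the admissible target. It depends only on the capacity of the omitted set. For the normal chart this capacity is decided by the multiplicities of the cut vectors. For the best possible chart it is decided, in high dimensions, by orientability in the case of characterization and by the spin condition in the case of essential self-adjointness. Our core charts come from immersion theory and surgery and are in general not explicit. We have not treated noncompact manifolds, or densities that tend to zero or infinity at the edge of the chart.

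\appendix
\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{removable}}\label{prfremovable}

The following lemma is an additive form of Caffarelli's nondegeneracy estimate for the obstacle problem \cite{Caffarelli}. For measurable coefficients, nondegeneracy at free boundary points is due to Blank and Hao \cite{BlankHao}. The additive form can be summed over scales.

\begin{lemma}\label{decay}
There is $c_0>0$ with the following property. Let $B=B(x,r)$ with $r\leq r_0$, let $a\geq0$, and let $\psi\in H^1(M)$ satisfy $0\leq\psi\leq S$ on $B$. Suppose that
$$\E(\psi,\zeta)+aP(\zeta)\leq0\quad\text{for all }\zeta\in H_0^1(B)\text{ with }0\leq\zeta\leq\psi\text{ on }B .$$
Then $\psi\leq(S-c_0ar^2)^+$ on $B(x,r/4)$.
\end{lemma}

\begin{proof}
We may assume $a,S>0$. Take $T$ and $C$ from (E1), and put
$$b=\min\{a,S/(Cr^2)\},\qquad \zeta=(\psi-S+bT)^+\ \text{ on }B .$$
Since $0\leq\zeta\leq bT$, we have $\zeta\in H_0^1(B)$. Since $bT\leq S$, we have $\zeta\leq\psi$. Therefore
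$$\E(\zeta,\zeta)=\E(\psi,\zeta)+bP(\zeta)\leq0,$$
and $\zeta=0$. The lower bound in (E1) now gives a constant $c_1\in(0,1)$ such that
\begin{equation}\label{onestep}
\psi\leq S-c_1\min\{ar^2,S\}\quad\text{on }B(x,r/4).
\end{equation}
The same estimate applies to any ball inside $B$, with $S$ replaced by any upper bound for $\psi$ on that ball.

Put $S_i=(1-c_1)^iS$ and $s_i=\sqrt{S_i/a}$. Then $\sum_{i\geq0}s_i=C_1\sqrt{S/a}$ for a constant $C_1>1$. If $\psi\leq S_i$ on $B(x,R)$ with $s_i<R\leq r$, then \eqref{onestep} on balls of radius $s_i$ gives $\psi\leq S_{i+1}$ on $B(x,R-s_i)$. So if $C_1\sqrt{S/a}\leq3r/4$, then $\psi=0$ on $B(x,r/4)$. Otherwise $S>9ar^2/(16C_1^2)$, and \eqref{onestep} proves the lemma with $c_0=9c_1/(16C_1^2)$.
\end{proof}

\begin{proof}[Proof of the theorem]
\emph{Step 1: the cutoff.} Suppose $C_{2,p}(K)=0$. Then $v(K)=0$ by (P1). Take $\rho$ from (P2), and let
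$$\rho^*(y)=\sup\Big\{r^{-n}\int_{B(x,r)}\rho\,dv:\ y\in B(x,r)\Big\}.$$
By the maximal theorem, $\rho^*\in L^p$. For $0<\epsilon\leq r_0$, let $K_\epsilon$ be the $\epsilon$-neighborhood of $K$, and put $W=\epsilon\rho^*+1_{K_\epsilon}$. Then $\|W\|_{L^p(P)}\to0$ as $\epsilon\to0$.

The functional
$$J(\psi)=\tfrac12\E(\psi,\psi)+\tfrac12P\big((1-\psi)^2\big)+P(W\psi)$$
is convex, coercive and lower semicontinuous on $\{\psi\in H^1(M):\psi\geq0\}$. Let $\psi$ be its minimizer. Truncation shows that $\psi\leq1$. For every bounded $\zeta\geq0$ in $H^1(M)$, comparison with $\psi+t\zeta$ gives
\begin{equation}\label{VI}
\E(\psi,\zeta)+P\big((\psi-1+W)\zeta\big)\geq0 .
\end{equation}
If also $\zeta\leq\psi$, comparison with $\psi-t\zeta$ shows that equality holds.

We claim that $\psi$ vanishes near $K$. Fix $x\in K$ and put
$$r_i=4^{-i}\epsilon,\qquad B_i=B(x,r_i),\qquad a_i=\epsilon r_i^{-n}\int_{B_i}\rho\,dv .$$
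On $B_i$ we have $\psi-1+W\geq\epsilon\rho^*\geq a_i$. By the equality case of \eqref{VI}, Lemma \ref{decay} applies, and
$$\sup_{B_{i+1}}\psi\leq\Big(\sup_{B_i}\psi-c_0a_ir_i^2\Big)^+ .$$
On the other hand,
$$\infty=\int\kappa(x,y)\rho(y)\,dv(y)=\int_0^{2\operatorname{diam}M}r^{1-n}\int_{B(x,r)}\rho\,dv\,dr .$$
The range $r\geq\epsilon$ contributes a finite amount, and the range $[r_{i+1},r_i]$ contributes at most $4^n\epsilon^{-1}a_ir_i^2$. Hence $\sum a_ir_i^2=\infty$, and $\psi=0$ on some $B_i$. This proves the claim, so $\psi$ has compact support in $U$.

\medskip
\emph{Step 2: zero capacity is sufficient.} Let $u\in L^{p'}(P)$ annihilate $(1-\LP)C_c^\infty(U)$. By elliptic regularity, $u$ is smooth on $U$ and $\LP u=u$ there. Kato's inequality gives $\LP|u|\geq|u|$ weakly on $U$, and so
$$\E(\psi,|u|)+P(\psi|u|)\leq0 .$$
Choose $\chi\in C_c^\infty(U)$ with $0\leq\chi\leq1$ and $\chi=1$ near $\supp\psi$. Taking $\zeta=\chi|u|$ in \eqref{VI}, we get
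$$P\big((1-W)\chi|u|\big)\leq\E(\psi,|u|)+P(\psi|u|)\leq0 .$$
Letting $\chi\uparrow1_U$ yields $P(|u|)\leq\|W\|_{L^p(P)}\|u\|_{L^{p'}(P)}$. Letting $\epsilon\to0$ yields $u=0$. By the Hahn--Banach theorem, $U$ is an $L^p$-core.

\medskip
\emph{Step 3: zero capacity is necessary.} Suppose $C_{2,p}(K)>0$, and take $\nu$ from (P2). The function $G\nu=\int G(x,\cdot)\,d\nu(x)$ lies in $L^{p'}(P)$, because $G\leq C\kappa$. It satisfies $P(G\nu)=1$. For $f\in C_c^\infty(U)$, the functions $G(1-\LP)f$ and $f$ are continuous and agree almost everywhere, hence everywhere. By Fubini's theorem,
\begin{equation}\label{annihilate}
P\big(G\nu\cdot(1-\LP)f\big)=\nu(f)=0 .
\end{equation}
So $U$ is not an $L^p$-core. This proves the first statement.

\medskip
\emph{Step 4: density of the image.} If $U$ is a core, then $C_c^\infty(U)$ is dense in $D(A)$ for the graph norm. Its image is then dense in $A(D(A))=L_0^2(P)$.

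Conversely, let $n\geq4$ and suppose that the image is dense. Since $A$ has a bounded inverse on $L_0^2(P)$, the space $C_c^\infty(U)+\R$ is dense in $D(A)$. Its image under $1-A$ is thus dense in $L^2(P)$. Suppose that $C_{2,2}(K)>0$. By (P4) and (P2), $K$ carries probability measures $\nu_0,\nu_1$ with disjoint supports and $G\nu_i\in L^2(P)$. By \eqref{annihilate} and $P(G\nu_i)=1$, the difference $G\nu_0-G\nu_1$ is orthogonal to that dense image, so it vanishes.

It follows that $\nu_0(Gb)=\nu_1(Gb)$ for all bounded $b$. For continuous $\zeta$, take $b=e^{tA/2}(1-A)e^{tA/2}\zeta$, which is bounded by (E2). Then $Gb=e^{tA}\zeta$, and letting $t\to0$ gives $\nu_0(\zeta)=\nu_1(\zeta)$. This contradicts the disjointness of the supports. Hence $C_{2,2}(K)=0$, and $U$ is a core.
\end{proof}

\subsection{Proof of Proposition \ref{skeleton}}\label{prfskeleton}

\begin{lemma}\label{position}
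If $K\subset M$ is compact and $\dim_HK<n-j$, then a diffeomorphism isotopic to the identity carries $X_j$ into $M\setminus K$.
\end{lemma}

\begin{proof}
Choose vector fields $V_1,\dots,V_N$ that span every tangent space, and let $\Theta_a$ be the time one flow of $\sum a_iV_i$. There is a ball $O\subset\R^N$ about the origin on which $a\mapsto\Theta_a(z)$ is a submersion for every $z\in M$.

Let $Z$ be one of the submanifolds that make up $Z_j$. The map $(a,z)\mapsto\Theta_a(z)$ is a submersion $O\times Z\to M$, so locally it is a projection. The preimage of $K$ therefore has Hausdorff dimension at most $N+j-n+\dim_HK<N$, and its projection to $O$ is Lebesgue null. Thus $\Theta_a(Z_j)\cap K=\emptyset$ for almost every $a$. Fix such an $a$. First apply the downward flow to carry $X_j$ into the neighborhood $\Theta_a^{-1}(M\setminus K)$ of $Z_j$, and then apply $\Theta_a$.
\end{proof}

\begin{proof}[Proof of the proposition]
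Lemma \ref{position} gives (a)$\Rightarrow$(b). If (b) holds, then $M\setminus Z^j\cong X_j^\circ$ is a chart, which gives (c). Clearly (c)$\Rightarrow$(a). Also, (b) implies that $TM$ is trivial over $X_j$.

The remaining implication is the usual argument for thickenings in the stable range \cite{WallIV}. Let $n\geq2j+1$, and let $TM$ be trivial over $X_j$. By Hirsch's theorem there is an immersion $\iota:X_j^\circ\to\R^n$. Fix an embedding $e:M\to\R^N$. For an $n\times N$ matrix $L$, put $\iota_L=\iota+Le$. If $L$ is small, then $\iota_L$ is an immersion near the compact set $Z_j$.

Let $z\neq z'$ range over two of the submanifolds that make up $Z_j$, possibly the same one. The map $(L,z,z')\mapsto\iota_L(z)-\iota_L(z')$ is a submersion, because $e(z)\neq e(z')$. Its zero set has codimension $n>2j$, so it projects to a null set of matrices. Hence $\iota_L$ is injective on $Z_j$ for almost every $L$. An immersion that is injective on a compact set embeds a neighborhood of that set. The downward flow carries $X_j$ into this neighborhood, which proves (b).
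\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{prfmain}

\begin{proof}
For $n\leq3$, only the empty set has zero $(2,2)$-capacity, and the closed manifold $M$ is not a chart. So there is no core chart.

Let $n\geq4$. By Theorem \ref{removable} and (P1), a core chart exists if and only if the conditions of Proposition \ref{skeleton} hold with $j=3$. They imply that $TM$ is trivial over $X_3$, and hence that $M$ is spin. The case $n\geq7$ is contained in Theorem \ref{stable}. For $n=4$, the set $Z^3$ is a single point. So (b) implies (C4), and (C4) implies (c). It remains to treat $n=6$ and $n=5$.

\medskip
\emph{Necessity for $n=6$.} Suppose $X_3$ embeds in $\R^6$, and let $\mathbb F$ be a field. Every class in $H_3(M;\mathbb F)$ is represented by a cycle in $X_3$. The intersection number of two such cycles can be computed in $\R^6$, where it is zero. By Poincar\'e duality, $H_3(M;\mathbb F)=0$. Thus $H_3(M)\otimes\mathbb F=0$ for every field, and $H_3(M)=0$.

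\medskip
\emph{Sufficiency for $n=6$.} Choose disjoint embedded circles that normally generate $\pi_1(M)$, and let $C$ be their union. Frame them so that the spin structure extends over the surgery. The surgery produces a simply connected spin manifold $M'$. Its trace is obtained from $M$ by attaching $2$-handles and from $M'$ by attaching $5$-handles. Hence $H_3(M')\cong H_3(M)=0$. The torsion of $H_2(M')$ is that of $H^3(M')\cong H_3(M')$, so $H_2(M')$ is free, say of rank $r$. The Euler characteristic of $M'$ is $2+2r$.

The next step follows Wall \cite{WallV}. Represent a basis of $H_2(M')=\pi_2(M')$ by disjoint embedded spheres, with union $S$. Their normal bundles are trivial because $w_2=0$. Surgery on them gives a simply connected manifold $\Sigma$. The trace is obtained from $M'$ by attaching $3$-handles that kill $H_2$, and from $\Sigma$ by attaching $4$-handles. So $H_2(\Sigma)=0$, and $H_3(\Sigma)$ is free by duality. Each surgery replaces $S^2\times D^4$ by $D^3\times S^3$, which lowers the Euler characteristic by two. Thus $\Sigma$ has Euler characteristic $2$, and $H_3(\Sigma)=0$. It is a homotopy sphere, so $\Sigma\cong S^6$.

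Now $M\setminus C$ is diffeomorphic to an open subset of $M'$, and $M'\setminus S$ is diffeomorphic to an open subset of $S^6$. Remove from $M\setminus C$ the points that correspond to $S$, and one further point. What remains is a chart whose complement has dimension at most two. This is condition (a).

\medskip
\emph{Necessity for $n=5$.} Suppose $X_3\subset S^5$, and let $Y=S^5\setminus X_3^\circ$. Turning the handles upside down shows that $M\setminus X_3^\circ$ is an orientable ball with $1$-handles. So $\partial X_3$ is a connected sum of copies of $S^1\times S^3$, or a sphere. The group $F=\pi_1(\partial X_3)$ is free, and $H_2(\partial X_3)=0$. Since $\partial X_3$ is connected, so is $Y$.

The Mayer--Vietoris sequence of $S^5=X_3\cup Y$ gives
$$H_2(X_3)=H_2(Y)=0,\qquad H_1(\partial X_3)\cong H_1(X_3)\oplus H_1(Y).$$
Put $\Gamma=\pi_1(Y)$. By Hopf's theorem, $H_2(\Gamma)$ is a quotient of $H_2(Y)$, so it vanishes. By van Kampen's theorem, the pushout of $\pi_1(X_3)\leftarrow F\to\Gamma$ is trivial. Since $\pi_1(X_3)=\pi_1(M)$ and $H_2(X_3)=H_2(M)$, condition (C3) follows.

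\medskip
\emph{Sufficiency for $n=5$.} Let $F$ and $\Gamma$ be given. We first construct a closed orientable $5$-manifold $N$ with $\pi_1(N)=\Gamma$ and $H_2(N)=0$, by Kervaire's method \cite{Kervaire}.

Thicken a finite presentation complex of $\Gamma$ to a parallelizable $6$-dimensional handlebody with handles of index at most two, and let $N_0$ be its boundary. The handlebody is obtained from $N_0$ by attaching handles of index at least four. So $\pi_1(N_0)=\Gamma$, and $H_2(N_0)$ is the second homology of a $2$-complex, which is free. Since $H_2(\Gamma)=0$, Hopf's theorem and general position give disjoint embedded spheres that represent a basis. Their normal bundles are trivial because $w_2(N_0)=0$.

Let $N_1$ be the complement of open tubular neighborhoods of these spheres. In the exact sequence
$$H_3(N_0)\to H_3(N_0,N_1)\to H_2(N_1)\to H_2(N_0)\to0,$$
the first map records the intersection numbers with the spheres. It is onto by Poincar\'e duality. Hence $H_2(N_1)\cong H_2(N_0)$, and this group is generated by parallel copies of the spheres. Gluing in copies of $D^3\times S^2$ kills it and leaves the fundamental group unchanged. This gives $N$.

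Let $V$ be the orientable $5$-ball with $1$-handles whose fundamental group is $F$. Embed $V$ in $M$ and in $N$ so as to induce the two given homomorphisms. Its core graph has codimension four, so removing $V^\circ$ changes neither $\pi_1$ nor $H_2$. Also, $\pi_1(\partial V)=F$. Put
$$\Sigma=(M\setminus V^\circ)\cup_{\partial V}(N\setminus V^\circ).$$
By van Kampen's theorem, $\Sigma$ is simply connected. By the Mayer--Vietoris sequence, $H_2(\Sigma)$ is the kernel of $H_1(F)\to H_1(M)\oplus H_1(N)$, which is zero. So $\Sigma$ is a homotopy sphere, and $\Sigma\cong S^5$. The complement of the core graph in $M$ is diffeomorphic to $M\setminus V$, which is a proper open subset of $\Sigma$. It is therefore a chart, and it satisfies (a).
\end{proof}

\subsection{Proof of Theorem \ref{normal}}\label{prfnormal}

The next lemma is what the argument of Itoh and Tanaka \cite{IT} gives when one keeps track of Hausdorff measure. The critical cases depend on $\sigma$-finiteness, so we include a proof.

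\begin{lemma}\label{cut}
$\Lambda^{n-1-m}(\mathscr C_\mu)>0$. If $m\geq1$, then $\Lambda^{n-1-m}$ is $\sigma$-finite on $\mathscr C_\mu$.
\end{lemma}

\begin{proof}
If $m=0$, then $\Exp_\mu$ is a diffeomorphism near some cut vector. The nearby cut vectors project radially onto a set with interior in the unit sphere, so they have positive $\Lambda^{n-1}$ measure. The same is then true of their image.

Let $m\geq1$, and let $w_0=t_0\xi_0$ be a cut vector of multiplicity $j\geq m$. Use coordinates $\xi$ on the unit sphere near $\xi_0$, and write $E(t,\xi)=\Exp_\mu(t\xi)$. Fix $s\in(0,t_0)$ with $t_0-s$ less than the injectivity radius of $M$. The function
$$D(\xi,y)=d(E(s,\xi),y)$$
is smooth near $(\xi_0,E(t_0,\xi_0))$. By the Gauss lemma, $D_\xi(\xi,E(t,\xi))=0$. Differentiating in $\xi$ gives
$$S(t,\xi):=D_{\xi\xi}(\xi,E(t,\xi))=-D_{\xi y}E_\xi(t,\xi).$$
The map $E_\xi$ takes values orthogonal to the geodesic. The mixed derivative $D_{\xi y}$ is injective on such vectors, because $E_\xi(s,\xi)$ has full rank and the segment from $s$ to $t$ has no conjugate points. Hence the symmetric matrix $S$ has the same kernel as $dE$.

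Moreover, $\partial_tS$ is negative definite. Indeed, up to a term independent of $t$, the value $S(X,X)$ is the index form on $[s,t]$ of the Jacobi field $Y$ with $Y(s)=E_\xi(s,\xi)X$ and $Y(t)=0$. The derivative of this quantity in $t$ is $-|Y'(t)|^2$.

If $t\xi$ is a cut vector near $w_0$, then $\xi$ minimizes $D(\cdot,E(t,\xi))$ by the triangle inequality. So $S(t,\xi)\geq0$, and $D_{\xi\xi\xi}(X,X,X)=0$ for all $X\in\ker S$. By polarization, $D_{\xi\xi\xi}$ vanishes on $\ker S$ as a trilinear form.

Let $\theta$ be the sum of the $j$ smallest eigenvalues of $S$. Near $w_0$ these are separated from the others, so $\theta$ is smooth and $\partial_t\theta<0$. Thus $H=\{\theta=0\}$ is a smooth radial graph near $w_0$. It contains every nearby cut vector $w$ of multiplicity $j$. At such a $w$, let $e_1,\dots,e_j$ be an orthonormal basis of $\ker S$. For $X\in\ker S$ we have $E_\xi X=0$, and so
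$$d\theta(X)=\sum_{i=1}^j(\partial_XS)(e_i,e_i)=\sum_{i=1}^jD_{\xi\xi\xi}(X,e_i,e_i)=0 .$$
Therefore $\ker dE$ is tangent to $H$ at $w$, and $E|_H$ has rank $n-1-j$ at $w$.

By the Sard--Federer theorem \cite[3.4.3]{Federer}, a $C^\infty$ map sends the set where its rank is at most $k$ to a set of Hausdorff dimension at most $k$. Covering by countably many hypersurfaces $H$, we see that the cut vectors of multiplicity greater than $m$ have a $\Lambda^{n-1-m}$-null image.

If $j=m$, then all cut vectors near $w_0$ have multiplicity $m$, by upper semicontinuity and the minimality of $m$. Since the cut time is continuous, they fill a neighborhood of $w_0$ in $H$. There $E|_H$ has constant rank $n-1-m$, so a small neighborhood is mapped onto a submanifold of that dimension. Hence $\mathscr C_\mu$ is the union of a $\Lambda^{n-1-m}$-null set and a nonempty countable family of submanifolds of dimension $n-1-m$.
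\end{proof}

\begin{proof}[Proof of the theorem]
By Lemma \ref{cut} and (P1), $\mathscr C_\mu$ is polar if and only if $m+1\geq2$, and $C_{2,p}(\mathscr C_\mu)=0$ if and only if $m+1\geq2p$. The two numbered statements now follow from Proposition \ref{polar} and Theorem \ref{removable}.

For the last statement we may assume $m\geq1$. Then $\dim_H\mathscr C_\mu<n-m$, so Lemma \ref{position} isotopes $X_m$ into the contractible set $\mathscr N_\mu$. For $i\leq m$, the map $\pi_i(X_m)\to\pi_i(M)$ is therefore both onto and trivial.
\end{proof}

\end{document}
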